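# Causal Inference with Missing Exposure Histories: No Complete Records, No Missingness Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exposure that is measured at many visits is rarely recorded at all of them. We study the mean outcome under a treatment regime sustained over $T$ visits. We assume that a non-negligible fraction of subjects follows the regime, and that each exposure is recorded with conditional probability at least $\rho$. Complete records can be exponentially rare. Nevertheless, if $\rho>1/2$ the nonparametric efficiency bound stays bounded in $T$, and we give a closed-form triply robust estimator that is asymptotically normal however $T$ grows. If $\rho<1/2$ the worst-case bound has exact order $\{4\rho(1-\rho)\}^{-T}$. Our main results concern missingness patterns whose law is unknown and arbitrarily dependent across visits, within strata defined by covariates and outcomes. For every $\rho$, order $\log T$ subjects are then necessary and sufficient for a fixed accuracy. For $\rho>1/2$, root-$n$ estimation is possible without any model for this law, even when $T$ is exponential in a power of $n$.

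## 1 Introduction

Many causal questions concern exposures that are sustained over time, and the records of such exposures usually have gaps. Shortreed and Forbes (2010) met this problem when studying physical activity in the Framingham Heart Study. It is also routine in per-protocol analyses of trials, where a missed visit leaves adherence unknown. Analysts often count a gap as non-adherence or carry the last value forward, and both choices can cause bias (Murray et al., 2019).

One can instead censor each subject at the first gap and reweight. With $T$ visits, each recorded with probability $\rho$, the weights then have second moment $\rho^{-T}$. For $\rho=0.8$ and $T=40$ this is about 7,500. The weights also require a model for a distribution on $2^T$ missingness patterns. We ask whether either cost is necessary.

Much is known for a single exposure. Williamson et al. (2012) and Zhang et al. (2016) developed robust estimators with parametric working models. Kennedy (2018) derived the nonparametric efficiency theory, and left time-varying exposures and triple robustness as open directions. Sundberg et al. (2026) and Wang et al. (2026) give recent developments. The general theory of nonmonotone missing data (Robins et al., 1994; Tsiatis, 2006; Sun and Tchetgen Tchetgen, 2018) applies to exposure histories. However, it bounds the probability of a complete record away from zero, so it gives no guarantees that are uniform in $T$.

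The closest mathematical work is on *lossy population recovery*. There one estimates the probability of a binary string from samples whose coordinates are kept independently with a known probability $\rho$. Dvir et al. (2012) observed that an unbiased estimator with alternating signs is bounded when $\rho\ge1/2$. Moitra and Saks (2013) handled all $\rho$, and Polyanskiy et al. (2017) found the optimal exponent, with its transition at $1/2$; see also De et al. (2017). We take the idea of alternating weights from this literature. Lovett and Zhang (2017) allow unknown rates of independent bit flips. We know of no earlier guarantee for erasures with an unknown, arbitrarily dependent law.

We show that both costs can largely be avoided. Section 2 allows time-varying confounding, and missingness that depends on covariates, outcomes and earlier recorded exposures. It determines how the efficiency bound grows with $T$, and gives robust inference uniformly in $T$. Section 3 contains the main results. It drops the missingness model and shows that the price is exactly a factor of order $\log T$ in the sample size needed for a fixed accuracy. When $\rho>1/2$ and $\log T$ is at most a small power of $n$, there is no price in the rate of convergence.

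## 2 Missing Exposure Histories

### 2.1 Setup

The full data are $F=(L_1,Z_1,\dots,L_T,Z_T,Y)$, with covariates $L_t$, discrete exposures $Z_t$ and an outcome $Y\in[0,1]$. Let $V=(L_{1:T},Y)$, and let $R_t$ indicate that $Z_t$ is recorded. We observe $n$ iid copies of
$$O=(V,R_1,R_1Z_1,\dots,R_T,R_TZ_T).$$
Write $[T]=\{1,\dots,T\}$, $\mathbb P_n$ for sample averages, and $\|\cdot\|$ for the $L_2(\mathbb P)$ norm.

Fix a regime $d$, and let $D_t=1\{Z_t\ne d_t(L_{1:t})\}$ indicate a deviation from it. Let $A_t=\prod_{s\le t}(1-D_s)$. Let $\tau$ be the time of the first deviation, with $\tau=T+1$ if there is none. Put $H_t=(V,(R_s,R_sZ_s)_{s<t})$. The nuisance functions are
$$
\begin{aligned}
\gamma_t&=\mathbb P(D_t=0\mid L_{1:t},A_{t-1}=1), & G_t&=\textstyle\prod_{s\le t}\gamma_s,\\
m_t&=\mathbb E(m_{t+1}\mid L_{1:t},A_t=1), & m_{T+1}&=Y,\\
\pi_t&=\mathbb P(R_t=1\mid H_t), & \nu_t&=\mathbb P(D_t=1\mid H_t).
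\end{aligned}
$$
We fix versions with values in $[0,1]$. The target is $\psi=\mathbb E(Y^d)$. For given $\epsilon,\rho\in(0,1)$ we assume:

- **(A1) Consistency.** $Y=Y^d$ when $A_T=1$.
- **(A2) Cumulative positivity.** $G_T\ge\epsilon$ for every covariate history.
- **(A3) $Z$-exchangeability.** $D_t\perp\!\!\!\perp Y^d\mid L_{1:t},A_{t-1}=1$.
- **(A4) $R$-exchangeability.** $R_t\perp\!\!\!\perp Z_{1:T}\mid H_t$.
- **(A5) $R$-positivity.** $\pi_t\ge\rho$.

Under (A1)–(A3), $\psi=\mathbb E(m_1)=\mathbb E(A_TY/G_T)$ (Robins, 1986). Assumption (A2) keeps the complete-data problem well behaved as $T$ grows, so that we isolate the cost of missingness. In contrast, (A5) concerns one visit at a time.

Throughout, $\kappa=(1-\rho)/\rho$. Constants $c,C$ may depend on $\rho$ and $\epsilon$, but never on $n$, $T$ or the distribution.

The uncentered complete-data efficient influence function (Bang and Robins, 2005) is $\phi(\tau)$, where
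$$\phi(t)=m_1+\sum_{s<t}\frac{m_{s+1}-m_s}{G_s}=\frac{m_t}{G_{t-1}}-\sum_{s<t}m_s\Big(\frac1{G_s}-\frac1{G_{s-1}}\Big).$$
We suppress its dependence on $V$. The second form shows that $|\phi(t)|\le1/\epsilon$.

### 2.2 Identification & Efficiency Theory

Define the signed weights
$$W_t=\prod_{s\le t}\Big(1-\frac{R_sD_s}{\pi_s}\Big),\qquad W_0=1.$$
A gap leaves the weight unchanged. A recorded deviation multiplies it by a number in $[-\kappa,0]$.

**Proposition 1.** *Under (A1)–(A5), $\mathbb E(W_t\mid F)=A_t$, and so $\psi=\mathbb E(W_TY/G_T)$.*

*Proof.* By (A4), the $s$th factor has mean $1-D_s$ given $(F,R_{1:s-1})$. Condition successively, starting from the last factor. ∎

Let $t^+$ be the first deviation strictly after $t$, or $T+1$ if there is none. Put
$$\Delta_t=D_t\{\phi(t^+)-\phi(t)\},\qquad \xi_t=\mathbb E(\Delta_t\mid H_t),$$
and define the observed-data function
$$\Phi=\phi(1)+\sum_{t=1}^TW_t\{\phi(t+1)-\phi(t)\}-\sum_{t=1}^TW_{t-1}\Big(1-\frac{R_t}{\pi_t}\Big)\xi_t.\tag{1}$$

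A bar denotes a quantity computed from working functions $(\bar\gamma,\bar m,\bar\pi,\bar\xi)$. These always satisfy $\bar\gamma_t,\bar m_t\in[0,1]$, $\bar m_{T+1}=Y$, $\bar G_T\ge\epsilon$ and $\bar\pi_t\in[\rho,1]$, and each $\bar\xi_t$ is a bounded function of $H_t$.

**Lemma 1.** *We have $\mathbb E(\bar\Phi)-\psi=B_1+B_2$, where*
$$
\begin{aligned}
B_1&=\sum_t\mathbb E\Big\{\frac{A_{t-1}}{\bar G_t}(\gamma_t-\bar\gamma_t)(m_t-\bar m_t)\Big\},\\
B_2&=\sum_t\mathbb E\Big[\bar W_{t-1}\Big(1-\frac{\pi_t}{\bar\pi_t}\Big)\{\mathbb E(\bar\Delta_t\mid H_t)-\bar\xi_t\}\Big].
\end{aligned}
$$

*Proof.* The weight $\bar W_t$ equals one before $\tau$ and is constant between deviations. At a deviation it equals $\bar W_{t-1}(1-R_t/\bar\pi_t)$. Telescoping the first sum in (1) between deviations gives the pathwise identity
$$\bar\Phi=\bar\phi(\tau)+\sum_t\bar W_{t-1}\Big(1-\frac{R_t}{\bar\pi_t}\Big)(\bar\Delta_t-\bar\xi_t).\tag{2}$$
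Conditioning the $t$th term first on $(F,R_{1:t-1})$ and then on $H_t$ gives $B_2$.

The term $B_1$ is the usual complete-data remainder (Rotnitzky et al., 2017). Indeed, $m_1+\sum_tA_t(m_{t+1}-m_t)/\bar G_t$ has mean $\psi$. Subtracting it from $\bar\phi(\tau)$ leaves
$$\sum_t\Big(\frac{A_t}{\bar G_t}-\frac{A_{t-1}}{\bar G_{t-1}}\Big)(m_t-\bar m_t),$$
whose mean is $B_1$. ∎

Under (A4) the likelihood factors into a part involving $\pi$ and a part involving the law of $F$. Their scores are orthogonal, and $\psi$ does not depend on $\pi$. The nonparametric efficiency bound is therefore (Tsiatis, 2006)
$$\sigma^2_{\rm eff}=\sup_h\frac{[\mathbb E\{\phi(\tau)h\}]^2}{\mathbb E\{\mathbb E(h\mid O)^2\}},\tag{3}$$
where $h$ ranges over bounded mean-zero functions of $F$.

**Theorem 1.** *Assume (A1)–(A5).*

1. *If $\rho>1/2$, then for every $T$,*
$$\sigma^2_{\rm eff}\le\operatorname{var}(\Phi)\le\operatorname{var}\{\phi(\tau)\}+\frac{4(1-\rho)}{\epsilon^2(2\rho-1)}.$$
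2. *If $\rho<1/2$, the supremum of $\sigma^2_{\rm eff}$ over these distributions lies between $c\{4\rho(1-\rho)\}^{-T}$ and $C\{4\rho(1-\rho)\}^{-T}$.*

*Proof.* By (3) and Cauchy–Schwarz, any function of $O$ with conditional mean $\phi(\tau)$ given $F$ has variance at least $\sigma^2_{\rm eff}$. The same holds if the function uses independent randomization, since we can average that out.

At the true nuisance functions, the summands in (2) are martingale differences for the filtration generated by $(F,R_{1:t})$. Hence $\mathbb E(\Phi\mid F)=\phi(\tau)$, and
$$\operatorname{var}(\Phi)-\operatorname{var}\{\phi(\tau)\}=\sum_t\mathbb E\Big\{W_{t-1}^2\frac{1-\pi_t}{\pi_t}\operatorname{var}(\Delta_t\mid H_t)\Big\}\le\frac{4\kappa}{\epsilon^2}\sum_t\mathbb E(W_{t-1}^2D_t).$$
If there are $j$ deviations before $t$, then $\mathbb E(W_{t-1}^2\mid F)\le\kappa^j$. The last sum is thus at most $1/(1-\kappa)$, which proves part 1.

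For the upper bound in part 2, keep each recorded visit with probability $\rho/\pi_t$. The resulting indicators $S_t$ are iid Bernoulli$(\rho)$ and independent of $F$. Put
$$X_t=x+S_t(1-D_t-x)/\rho,\qquad x=\frac1{2(1-\rho)}.$$
Given $F$, these variables are independent with means $1-D_t$. For either value of $D_t$, the second moment is $b=1/\{4\rho(1-\rho)\}>1$. So
$$\phi(1)+\sum_tX_1\cdots X_t\{\phi(t+1)-\phi(t)\}$$
has conditional mean $\phi(\tau)$ and $L_2$ norm at most $Cb^{T/2}$.

For the lower bound, take no covariates and iid Bernoulli$(\rho)$ recording. Put $y=1-2\rho$. Let $Y$ be a fair coin independent of $D_{1:T}$, whose law is
$$P=\epsilon\delta_0+(1-\epsilon)\,\mathrm{Bernoulli}\{y/(1+y)\}^{\otimes T}.$$
In (3) take $h=(2Y-1)(-y)^{\sum_tD_t}/P(D_{1:T})$. Then $\mathbb E\{\phi(\tau)h\}=1/\{2P(0)\}\ge1/2$. Bound each observed-data probability below by the contribution of the product component of $P$. The resulting sum factors over visits, and gives
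$$\mathbb E\{\mathbb E(h\mid O)^2\}\le\frac{\{(1-\rho)(1-y)^2+\rho(1+y)^2\}^T}{1-\epsilon}=\frac{\{4\rho(1-\rho)\}^T}{1-\epsilon}.\qquad∎$$

### 2.3 Estimation & Inference

Let $\hat\psi=\mathbb P_n(\hat\Phi)$, with nuisance functions estimated from an independent sample. Expectations involving them are conditional on that sample.

For $\rho>1/2$, let $w_t=(2\rho)^{-\sum_{s\le t}R_sD_s}$. For sequences of functions $f_t$ of $H_t$, define
$$\|f\|_w^2=\sum_t\mathbb E(w_{t-1}\nu_tf_t^2),\qquad \|f\|_*^2=\sum_t\mathbb E(w_{t-1}f_t^2/\nu_t),$$
with $0/0=0$. Write $\tilde\xi_t=\mathbb E(\hat\Delta_t\mid H_t)$.

**Theorem 2.** *Assume (A1)–(A5) with $\rho>1/2$, and let $T$ and the distribution vary arbitrarily with $n$. If $\|\hat\Phi-\Phi\|=o_{\mathbb P}(1)$, then*
$$\hat\psi-\psi=(\mathbb P_n-\mathbb P)\Phi+B_1+B_2+o_{\mathbb P}(n^{-1/2}),\qquad |B_2|\le\rho^{-1}\|\hat\pi-\pi\|_w\|\hat\xi-\tilde\xi\|_*.$$
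*If also $B_1+B_2=o_{\mathbb P}(n^{-1/2})$ and $\operatorname{var}(\Phi)$ is bounded away from zero, then*
$$\sqrt n(\hat\psi-\psi)/\hat\sigma\rightsquigarrow N(0,1),$$
*where $\hat\sigma^2$ is the sample variance of $\hat\Phi$.*

*Moreover, nuisance errors do not accumulate over visits. We have $\|f\|_w\le C\sup_t\|f_t\|_\infty$. If $|\hat\pi_t-\pi_t|\le\delta$, $|\hat\phi(t)-\phi(t)|\le\delta$ and $|\hat\xi_t-\xi_t|\le\delta\nu_t$ for all $t$, with $\delta\le1$, then $\|\hat\Phi-\Phi\|\le C\delta$.*

*Proof.* Conditional Chebyshev gives $(\mathbb P_n-\mathbb P)(\hat\Phi-\Phi)=o_{\mathbb P}(n^{-1/2})$, so Lemma 1 yields the expansion. Since $\kappa<1/(2\rho)$, we have $|\hat W_t|\le w_t$, and Cauchy–Schwarz bounds $B_2$.

Put $x_t=w_{t-1}\nu_t$ and $S=\sum_tx_t$. By (A4),
$$\mathbb E(w_{t-1}-w_t\mid H_t)=x_t\pi_t\{1-1/(2\rho)\}\ge(\rho-1/2)x_t.$$
Thus $\mathbb E(\sum_{s\ge t}x_s\mid H_t)\le(\rho-1/2)^{-1}$. Using $S^k\le k!\sum_{t_1\le\dots\le t_k}x_{t_1}\cdots x_{t_k}$ and conditioning successively, we get
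$$\mathbb E(S^k)\le k!\,(\rho-1/2)^{-k}.\tag{4}$$
The case $k=1$ bounds $\|f\|_w$.

The first two terms of (1) can be rewritten as
$$\sum_t(W_{t-1}-W_t)\phi(t)+W_T\phi(T+1).\tag{5}$$
Only recorded deviations contribute to this sum, and their weights decay geometrically. Also $|\xi_t|\le2\nu_t/\epsilon$. Hence $|\Phi|\le C(1+S)$, and $\mathbb E(\Phi^4)\le C$ by (4). Lyapunov's theorem gives the normal limit. The same moment bound and $\|\hat\Phi-\Phi\|=o_{\mathbb P}(1)$ give $\hat\sigma^2-\operatorname{var}(\Phi)=o_{\mathbb P}(1)$.

Finally, after $k$ recorded deviations, $|\hat W_t-W_t|\le k\kappa^{k-1}\delta/\rho^2\le C\delta w_t$. Inserting this in (1) and (5) gives $|\hat\Phi-\Phi|\le C\delta(1+S)$. Now apply (4). ∎

To describe robustness, split the distribution into three parts:

- the missingness mechanism;
- the conditional laws of the exposures given the past;
- the conditional laws of the covariates and outcome given the past.

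Compute $\bar\pi$, $\bar\gamma$ and $\bar m$ from working versions of the first, second and third parts, respectively. The last two parts define a working law of $F$. Let $\bar\xi_t$ be the mean of $\bar\Delta_t$ under that law, given $V$ and the exposures recorded before $t$.

**Corollary 1.** *If any two of the three parts are correct, then $\mathbb E(\bar\Phi)=\psi$.*

*Proof.* At least one of $\bar\gamma,\bar m$ is correct, so $B_1=0$. If $\bar\pi$ is correct, then $B_2=0$. Otherwise the working law of $F$ is correct. By (A4), the probability of a pattern $R_{1:t-1}$ given $F$ depends only on $V$ and the exposures that the pattern records. Bayes' rule gives $\bar\xi_t=\mathbb E(\bar\Delta_t\mid H_t)$, and again $B_2=0$. ∎

For $T=1$, the function (1) is the uncentered efficient influence function of Kennedy (2018). Lemma 1 then puts the remainder in a form with the two-out-of-three property of Zhang et al. (2016). For $T>1$ we do not claim that $\Phi$ is efficient.

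## 3 Application to Unknown Missingness Mechanisms

Theorem 2 needs nuisance estimates for functions of the whole missingness history. When $T$ is much larger than $\log n$, every subject may have a different history. We now show that these functions need not be learned. We strengthen (A4) as follows.

- **(A6) Stratified exchangeability.** $R_{1:T}\perp\!\!\!\perp F\mid U$, where $U$ is a known function of $V$ taking at most $K$ values.

Within each stratum, the law of $R_{1:T}$ is unknown and is restricted only by (A5). The law of $F$ may involve arbitrary time-varying confounding, and $U$ may involve the outcome. When $U=V$, (A6) is the assumption of Kennedy (2018) applied to the whole exposure history. Unrestricted dependence on continuous variables is already an obstacle at a single visit (Robins and Ritov, 1997).

In this section constants may also depend on $K$ and on the exponent $\beta$ below. Write
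$$\iota=\frac{\log(2T)}{n},\qquad \theta(f)=\mathbb E\{f(\tau,V)\}.$$

### 3.1 Estimation

We first construct weights within one stratum. Regard each subject's pattern as the set $R_i\subseteq[T]$ of recorded visits. A *weight system* consists of numbers $\omega_i(J)$, for $J\subseteq[T]$, that are computed from the $n$ patterns alone and depend on $J$ only through $J\cap R_i$.

For a deviation set $D$ and a function $f$ on $[T+1]$, let
$$\Lambda_i(f,D)=f(1)+\sum_{t=1}^T\omega_i(D\cap[t])\{f(t+1)-f(t)\}.$$
This is observable when $D$ is the deviation set of subject $i$. With $\min\emptyset=T+1$, define
$$\operatorname{err}(\omega)=\max_{D\subseteq[T]}\ \sup_{|f|\le1}\Big|\frac1n\sum_i\Lambda_i(f,D)-f(\min D)\Big|.$$

**Lemma 2.** *Let the patterns be iid, with each visit recorded with probability at least $\rho$ given the earlier pattern. There is a weight system such that*
$$\mathbb E\{\operatorname{err}(\omega)\}\le C\iota^\beta,\qquad \sup_{i,\,D,\,|f|\le1}|\Lambda_i(f,D)|\le C\max(1,\iota^{\beta-1/2}).$$
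*If $\rho>1/2$, this holds for some $\beta=\beta(\rho)\in(1/2,1)$. If $\rho\le1/2$, it holds for every $\beta\in(0,1/(2\kappa))$.*

*Proof.* The default weights $\omega_i(J)=1(J\cap R_i=\emptyset)$ have $|\Lambda_i|\le1$ and error at most 2. We may therefore assume that $\iota$ is below a small constant.

A constant $r\in(0,1)$ will be fixed in each of the two cases. Put $\bar r=1-\rho+\rho r$ and
$$M=\lceil C_0\log(1/\iota)\rceil,\qquad \eta=\rho^{-1}\sqrt{2M\iota},$$
where $C_0$ is large enough that $\bar r^M\le\iota$ and $2^{-M}\le\iota$.

*Step 1: large sets are rarely missed.* Successive conditioning gives $\mathbb E(r^{|J\cap R|})\le\bar r^{|J|}$. For iid $X_i\in[0,1]$, the inequality $\mathbb E e^{X}\le e^{2\mathbb EX}$ gives $\mathbb P(\mathbb P_nX>2\mathbb EX+x/n)\le e^{-x}$. There are at most $(2T)^M$ sets of size at most $M$. Taking $x=2M\log(2T)$, we have with probability at least $1-\iota$ that
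$$\mathbb P_n(r^{|J\cap R|})\le2\bar r^{|J|}+2M\iota\qquad\text{for all }|J|\le M.\tag{6}$$

*Step 2: sequential balancing.* For $t=1,\dots,T$ we choose numbers $\alpha_{it}\in[1,1/\rho]$. At step $t$ we have a family $\mathcal V_t\subset\mathbb R^n$, specified below, that is determined by the first $t-1$ visits. It contains at most $M$ vectors for each $J\subseteq[t-1]$ with $|J|<M$. We take the minimum-norm solution of the linear constraints
$$|\mathbb P_n\{v(1-R_t\alpha_t)\}|\le\eta\{\mathbb P_n(v^2)\}^{1/2}\qquad\text{for all }v\in\mathcal V_t.\tag{7}$$

To check feasibility, try $\alpha_{it}=1/\pi_{it}$. Given the earlier visits, the summands are independent and centered, with ranges at most $|v_i|/\rho$. By Hoeffding's inequality, each constraint fails with probability at most $2e^{-2n\rho^2\eta^2}=2(2T)^{-4M}$. There are at most $M(2T)^M$ constraints over all steps. So every step is feasible with probability at least $1-\iota$.

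If a step is infeasible, or if (6) fails, we use the default weights. This adds at most $4\iota$ to the expected error. From now on assume (6) and (7).

*Step 3: reduction to small sets.* Suppose the weights satisfy
$$|\omega_i(J)|\le h\,r^{|J\cap R_i|}\qquad\text{for all }i,J.\tag{8}$$
Write $D=\{t_1<\dots<t_N\}$, $t_0=1$, $t_{N+1}=T+1$ and $J_j=\{t_1,\dots,t_j\}$. Then
$$\Lambda_i(f,D)=f(1)+\sum_{j=0}^N\omega_i(J_j)\{f(t_{j+1})-f(t_j)\}.$$
The weight changes only when $t_j\in R_i$. Telescoping between changes bounds the part of the sum with $j\ge j_0$ by $2h\,r^{|J_{j_0}\cap R_i|}/(1-r)$. Taking $j_0=0$ gives $|\Lambda_i|\le1+Ch$. Taking $j_0=M$ when $N\ge M$, and using (6), gives
$$\operatorname{err}(\omega)\le2M\max_{|J|<M}|\mathbb P_n\omega(J)-1(J=\emptyset)|+ChM\iota.\tag{9}$$

*Step 4: the case $\rho>1/2$.* Take $r=1/(2\rho)$ and define
$$e_{it}=1-R_{it}\alpha_{it},\qquad e_i(J)=\prod_{t\in J}e_{it},\qquad \bar e(J)=\mathbb P_ne(J).$$
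Then $|e_i(J)|\le\kappa^{|J\cap R_i|}$, and $\kappa<r$. Let $\mathcal V_t$ consist of the vectors $e(J)$. Applying (7) at the last element of $J$, and then (6), gives
$$|\bar e(J)|\le\eta\min\big\{1,(2\bar r^{|J|-1}+2M\iota)^{1/2}\big\}\qquad\text{for }1\le|J|\le M.\tag{10}$$

The imbalances $\bar e(J)$ are known numbers, so we can correct for them. With $p=\lceil c_0\log(1/\iota)\rceil\le M$, put
$$\omega_i(J)=e_i(J)-\sum_{\substack{I\subseteq J\\1\le|I|\le p}}\bar e(I)\,e_i(J\setminus I)\prod_{t\in I}(1-e_{it}).\tag{11}$$
Only sets $I\subseteq J\cap R_i$ contribute, so this is a weight system. With $k=|J\cap R_i|$ and $x=\rho-1/2$, the sum in (11) is in absolute value at most
$$\eta\sum_{l\le p}\binom kl\rho^{-l}\kappa^{k-l}\le\eta x^{-p}(\kappa+x/\rho)^k=\eta x^{-p}r^k.$$
Choose $c_0$ so small that both $x^{-p}$ and $(2eM/p)^p$ are at most $\iota^{-1/4}$ for small $\iota$. Then (8) holds with $h\le C$.

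Expanding the last product in (11) and averaging gives
$$\mathbb P_n\omega(J)=\bar e(J)-\sum_{\substack{I\subseteq J\\1\le|I|\le p}}\ \sum_{I'\subseteq I}(-1)^{|I'|}\,\bar e(I)\,\bar e\{(J\setminus I)\cup I'\}.$$
This equals 1 for $J=\emptyset$. If $1\le|J|\le p$, the term with $I=J$ and $I'=\emptyset$ cancels $\bar e(J)$. For $|J|<M$, every other term in the double sum is at most $\eta^2$ in absolute value, and there are at most $(2eM/p)^p$ terms. If $p<|J|<M$, then (10) bounds the uncancelled term $\bar e(J)$. The maximum in (9) is therefore at most
$$\eta(2\bar r^{\,p}+2M\iota)^{1/2}+\eta^2\iota^{-1/4}\le CM\iota^{1/2+c_1},$$
where $c_1=\min\{1/4,\ c_0\log(1/\bar r)/2\}$. The claim follows with $\beta=(1+c_1)/2$.

*Step 5: the case $\rho\le1/2$.* Choose $q\in(0,1)$ with $\beta':=q/(2\kappa)>\beta$. Apply Lemma 3 of the Appendix with $e^{-\lambda}=\iota^{\beta'}$. It gives a sequence $g$ with
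$$|g(k)|\le hq^k,\qquad h=C\iota^{\beta'-1/2},\qquad |\mathbb Eg\{\mathrm{Bin}(N,\rho)\}-1(N=0)|\le C\iota^{\beta'}.$$

Put $s_{it}=\rho R_{it}\alpha_{it}$, which lies in $[\rho,1]$ at recorded visits and is zero otherwise. Let $b_i(J,k)$ be the probability that independent Bernoulli$(s_{it})$ variables, $t\in J$, sum to $k$. Let $\mathcal V_t$ consist of the vectors $b(J,k)$ with $k\le|J|$, and define
$$\omega_i(J)=\sum_kg(k)b_i(J,k).$$
Since $\sum_kq^kb_i(J,k)=\prod_{t\in J}\{1-s_{it}(1-q)\}$, condition (8) holds with $r=1-\rho(1-q)$.

For $J\subseteq[t-1]$,
$$b_i(J\cup\{t\},k)=(1-s_{it})b_i(J,k)+s_{it}b_i(J,k-1).$$
By (7), if $|J|<M$, then $\mathbb P_nb(J\cup\{t\},\cdot)$ is within $2M\eta$ in $\ell_1$ of the convolution of $\mathbb P_nb(J,\cdot)$ with Bernoulli$(\rho)$. Convolution contracts $\ell_1$. By induction, $\mathbb P_nb(J,\cdot)$ is within $2M^2\eta$ of $\mathrm{Bin}(|J|,\rho)$ for $|J|\le M$.

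The maximum in (9) is thus at most $C\iota^{\beta'}+2hM^2\eta$. Hence $\operatorname{err}(\omega)\le CM^4\iota^{\beta'}\le C\iota^\beta$. Also $|\Lambda_i|\le1+Ch\le C\iota^{\beta-1/2}$. ∎

Step 2 uses approximate balancing in the sense of Zubizarreta (2015), applied sequentially as in Viviano and Bradic (2021). Here the balanced quantities are built from the earlier weights themselves, and $\alpha_{it}$ need not approximate $1/\pi_{it}$. The correction (11) estimates and subtracts a bias, in the spirit of Robins et al. (2008). It is this step that takes $\beta$ above $1/2$.

Now construct the weights separately in each stratum of $U$. Writing $D^{(i)}$ for the deviation set of subject $i$, let
$$\hat\theta(f)=\frac1n\sum_i\Lambda_i\{f(\cdot,V_i),D^{(i)}\}.$$

**Theorem 3.** *Assume (A5), (A6) and $\iota\le1$, and take $\beta$ as in Lemma 2. For every finite class $\mathcal C$ of functions $f(t,V)$ bounded by one,*
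$$\mathbb E\max_{f\in\mathcal C}|\hat\theta(f)-\theta(f)|\le C\Big\{\iota^\beta+\max(1,\iota^{\beta-1/2})\sqrt{\frac{\log(2|\mathcal C|)}{n}}\Big\}.\tag{12}$$

*Proof.* Condition on all strata and patterns. The weights are then fixed, and by (A6) the $F_i$ are independent with laws $\mathbb P(\cdot\mid U_i)$.

Let stratum $u$ have size $n_u$ and error $\operatorname{err}_u$. Its subjects share one full-data law. Integrating the definition of $\operatorname{err}_u$ against that law shows that the conditional mean of $\hat\theta(f)$ is within $\sum_u(n_u/n)\operatorname{err}_u$ of $\mathbb P_n[\mathbb E\{f(\tau,V)\mid U\}]$. This holds for all $f$ at once. By Lemma 2, given the stratum sizes, the bound has mean at most
$$C\iota^\beta\sum_u(n_u/n)^{1-\beta}\le CK^\beta\iota^\beta.$$

The summands of $\hat\theta(f)$ are conditionally independent. They are bounded by $C$ if $\rho>1/2$, and by $C\iota^{\beta-1/2}$ otherwise, since $n_u\le n$. Hoeffding's inequality and a union bound over $\mathcal C$ control their fluctuation. The same argument controls $\mathbb P_n[\mathbb E\{f(\tau,V)\mid U\}]-\theta(f)$. ∎

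**Corollary 2.** *Assume (A1)–(A3) and the conditions of Theorem 3.*

1. *If $G_T$ is known, or if there are no covariates, there is an estimator with $\mathbb E|\hat\psi-\psi|\le C(n^{-1/2}+\iota^\beta)$.*
2. *If $\gamma$ and $m$ are only known to lie in finite classes $\mathcal G$ and $\mathcal M$ of working functions, there is an estimator whose risk is bounded as in (12), with $|\mathcal C|=|\mathcal G||\mathcal M|$.*

*Proof.* If $G_T$ is known, use $f=1(t=T+1)Y/G_T$, which is bounded by $1/\epsilon$. Without covariates, estimate the numerator and denominator of $\psi=\mathbb E(A_TY)/\mathbb E(A_T)$, and truncate the denominator below at $\epsilon$.

For part 2 we use a max–min device, as in Jiang and Huang (2020). By the formula for $B_1$, $\theta(\bar\phi)=\psi$ whenever $\bar\gamma=\gamma$ or $\bar m=m$. Therefore
$$\psi=\max_{\bar\gamma\in\mathcal G}\min_{\bar m\in\mathcal M}\theta(\bar\phi).$$
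Replacing $\theta$ by $\hat\theta$ changes this by at most $\max|\hat\theta(\bar\phi)-\theta(\bar\phi)|$, and $|\bar\phi|\le1/\epsilon$. ∎

For $\rho>1/2$, part 1 gives the rate $n^{-1/2}$, with no logarithmic loss, whenever $\log(2T)\le n^{1-1/(2\beta)}$.

For $\rho\le1/2$ and $T$ polynomial in $n$, the rate is $n^{-\beta}$ for every $\beta<1/(2\kappa)$. This exponent cannot be improved in Theorem 3. Indeed, Polyanskiy et al. (2017, Theorem 1) show that the minimax root mean squared error for $\mathbb P(A_T=1)$ is $n^{-1/(2\kappa)}$ up to logarithms when $T\ge n^2$, even with known iid erasures. In this range, unknown dependence does not change the exponent.

### 3.2 A Lower Bound

If $\pi$ is known, one can thin to iid erasures as in the proof of Theorem 1, and the sample size needed does not grow with $T$. The next result shows that this fails when $\pi$ is unknown, however close $\rho$ is to one.

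Let $\mathcal R(n,T)$ be the minimax mean absolute error for $\psi$ over distributions with no covariates, binary exposures and a binary outcome that satisfy (A1)–(A6) with $U=Y$.

**Theorem 4.** *For every $\rho,\epsilon\in(0,1)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $T\ge n^{20}$,*
$$\mathcal R(n,T)\ge c\,\min(1,\iota)^{1/\log_2(1/\rho)}.$$
*This holds even if $G_T$ is known and the pattern is independent of all the full data.*

*Proof.* We find two laws for the number of deviations that a random recording probability makes indistinguishable. We then hide the affected visits among many others.

*Step 1: two indistinguishable counts.* Let $a=c_2\min(1,\iota)$, with $c_2$ small. Let $Q=1$ with probability $a$, and $Q=\rho$ otherwise. The complex number
$$s=\frac{\log\{(1-a)/a\}+\mathrm i\pi}{\log(1/\rho)},$$
in which $\pi$ is the usual constant, satisfies $\mathbb E(Q^s)=a+(1-a)\rho^s=0$. For small $c_2$, we have $2\le\operatorname{Re}s\le C\log n$.

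Let $x_j$ be the real part of the $j$th Taylor coefficient of $(1-z)^s$. Write $s=k+s'$, with $k\ge0$ an integer and $2\le\operatorname{Re}s'<3$. The $j$th coefficient of $(1-z)^{s'}$ has modulus
$$\prod_{l=1}^j|1-(s'+1)/l|\le C(1+j)^{-3},$$
uniformly because $s'$ is bounded. Multiplying by $(1-z)^k$ gives, for large $n$,
$$\sum_j|x_j|\le X:=C2^k,\qquad \sum_{j>n}|x_j|\le CXn^{-2},\qquad X\le Ca^{-1/\log_2(1/\rho)}.$$
Also $x_0=1$ and $\sum_jx_j=0$.

Define probability laws on the nonnegative integers by
$$\mu_\pm(j)=p_01(j=0)+(1-\epsilon)(|x_j|\pm x_j)/X,$$
where $p_0=1-(1-\epsilon)\sum_j|x_j|/X\ge\epsilon$. For $0\le w<1$,
$$\sum_jx_j\,\mathbb E(1-Q+Qw)^j=\operatorname{Re}\{(1-w)^s\,\mathbb E(Q^s)\}=0.$$
So if $N$ is independent of $Q$, then $\mathrm{Bin}(N,Q)$ has the same law under $N\sim\mu_+$ as under $N\sim\mu_-$.

*Step 2: the hypotheses.* Form $n^3$ regions of visits. Each region has $n$ slots, and each slot has $T_0=\lfloor T/n^4\rfloor$ visits. Leftover visits are always recorded and carry no deviations. Mark one visit in every slot. The marks are parameters of the distribution, and we give them independent uniform priors.

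Given the marks, generate each subject $i$ as follows.

- For every region $r$, draw an independent copy $Q_{ir}$ of $Q$. Record each marked visit in that region with probability $Q_{ir}$, and each unmarked visit with probability $\bar q=\mathbb E(Q)$, all independently.
- Independently, draw a fair coin $Y_i$. Under hypothesis $\pm$, draw $N_i\sim\mu_\pm$ if $Y_i=1$ and $N_i\sim\mu_\mp$ if $Y_i=0$.
- Draw a uniform region $r_i$, and a uniform set $\mathcal D_i$ of $\min(N_i,n)$ of its slots. The subject deviates exactly at the marked visits of those slots.

The pattern is independent of the full data. Its law is a mixture of product laws whose recording probabilities are all at least $\rho$, so (A5) holds. Under both hypotheses, $G_T=\{\mu_+(0)+\mu_-(0)\}/2\ge\epsilon$. To satisfy (A1) and (A3), set $Y^d=Y$ when $A_T=1$, and otherwise draw $Y^d$ independently from the law of $Y$ given $A_T=1$.

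The targets $\psi_\pm=\mu_\pm(0)/\{\mu_+(0)+\mu_-(0)\}$ do not depend on the marks, and
$$\psi_+-\psi_-\ge(1-\epsilon)/X.\tag{13}$$
It remains to show that the two prior mixtures of the sample law are close in total variation.

*Step 3: hiding the marks.* The regions $r_i$ are distinct except with probability at most $1/n$. Work on this event. Let $\mathcal B_i\subseteq\mathcal D_i$ be the slots in which the deviation of subject $i$ is recorded, and call these slots *exposed*.

Condition on all the variables $Q_{ir},Y_i,r_i,\mathcal D_i,\mathcal B_i$. The marks remain independent and uniform, and the data in different slots are independent.

An unexposed slot in region $r$ contains no recorded deviation. Its $n\times T_0$ array of recording indicators is iid Bernoulli$(\bar q)$, except in one uniformly placed column. That column has independent Bernoulli$(Q_{ir})$ entries, apart from at most one entry that is forced to be zero. The $\chi^2$ divergence of the array from an iid Bernoulli$(\bar q)$ array is $1/T_0$ times that of the column. It is therefore at most
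$$\frac1{T_0(1-\bar q)}\prod_{i=1}^n\Big\{1+\frac{(Q_{ir}-\bar q)^2}{\bar q(1-\bar q)}\Big\}.$$
Since $\operatorname{var}(Q)\le a$, this has expectation at most $Ce^{Can}/T_0$. For small $c_2$, that is at most $Cn^4T^{-4/5}$.

Replace the array in every unexposed slot by an iid Bernoulli$(\bar q)$ array. There are at most $n^4$ such slots. So either sample law changes in total variation by at most
$$Cn^4(n^4T^{-4/5})^{1/2}=Cn^6T^{-2/5}\le Cn^{-2}.$$

*Step 4: comparing what remains.* The modified data are generated from $(Y_i,r_i,\mathcal B_i)_i$ and $(Q_{i'r_i})_{i'\ne i}$, by a rule that is the same under both hypotheses. The set $\mathcal B_i$ involves only $Q_{ir_i}$, and the regions are distinct. Hence the second collection consists of iid copies of $Q$ and is independent of the first.

Given its size, $\mathcal B_i$ is uniform in its region. The size has law $\mathrm{Bin}\{\min(N_i,n),Q_{ir_i}\}$. Without truncation at $n$, Step 1 shows that its law given $Y_i$ is the same under both hypotheses. Truncation affects some subject with probability at most $C/n$.

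The two mixtures are therefore within $C/n$ in total variation. Le Cam's two-point inequality and (13) give $\mathcal R(n,T)\ge c/X$, as claimed. ∎

**Corollary 3.** *Fix $\rho,\epsilon\in(0,1)$.*

1. *$\mathcal R(n,T_n)\to0$ if and only if $\log T_n=o(n)$.*
2. *For each sufficiently small $\delta>0$, the least $n$ with $\mathcal R(n,T)\le\delta$ is of exact order $\log T$ as $T\to\infty$.*
3. *If $\rho>1/2$, there are $0<a_1\le a_2<1$ such that $\mathcal R(n,T)=O(n^{-1/2})$ when $\log T\le n^{a_1}$, while $\sqrt n\,\mathcal R(n,T)\to\infty$ when $\log T/n^{a_2}\to\infty$.*

*Proof.* The upper bounds follow from Corollary 2. The lower bounds follow from Theorem 4 and the monotonicity of $\mathcal R$ in $n$, since $T\ge n^{20}$ eventually holds whenever $\log T$ exceeds a positive power of $n$. In part 3, take $a_1=1-1/(2\beta)$ and $a_2=1-\tfrac12\log_2(1/\rho)$. ∎

## 4 Discussion

For sustained regimes, the difficulty caused by missing exposures is governed by the recording probability at a single visit. When that probability exceeds one half, missingness adds a bounded amount to the efficiency bound, even if no subject has a complete record. Under (A6), ignorance of how missed visits depend on one another costs a factor $\log T$ in sample size, and this cost cannot be removed. Taking $f=1(t=T+1)$ in Theorem 3 also extends the individual-probability form of lossy population recovery to unknown dependent erasures.

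Several questions remain open. Theorems 3 and 4 give the exact dependence of the sample size on $T$, but their powers of $\iota$ do not match. The construction in Lemma 2 involves $(2T)^{O(\log(1/\iota))}$ linear constraints, which is polynomial in $T$ only at fixed accuracy, and we have not studied its finite-sample behavior. Section 3 excludes missingness that responds to earlier exposures, which Section 2 allows at the price of nuisance estimation. It would also be useful to attain $\sigma^2_{\rm eff}$ uniformly in $T$, and to treat regimes for which cumulative positivity fails.

## A Appendix

The following lemma is used in Step 5 of the proof of Lemma 2. It is an explicit form of the three-lines argument of Polyanskiy et al. (2017), with a geometric factor added.

**Lemma 3.** *Let $\rho\le1/2$, $q\in(0,1)$ and $\kappa'=\kappa/q$. For each $\lambda>0$ there is a real sequence $g$ such that, for all integers $k,N\ge0$,*
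$$|g(k)|\le Ce^{\lambda(\kappa'-1)}q^k,\qquad |\mathbb Eg\{\mathrm{Bin}(N,\rho)\}-1(N=0)|\le Ce^{-\lambda}.$$
*Here $C$ depends only on $\rho$ and $q$.*

*Proof.* Note that $\kappa'>1$. Put $\rho'=1/(1+\kappa')$, and define
$$z(u)=\frac{u-1}{u+1},\qquad w(u)=\frac{z(u)-1+\rho'}{\rho'},\qquad \mathcal K(u)=\frac{\exp\{\lambda(u-1)+(u-1)^2\}}{2\pi\mathrm i\,(u-1)}.$$
Then $|z|=1$ on the line $\operatorname{Re}u=0$, and $|w|=1$ on the line $\operatorname{Re}u=\kappa'$. The kernel has Gaussian decay in the strip between these lines, and its only pole is at $u=1$. By the residue theorem,
$$\int_{\operatorname{Re}u=\kappa'}z^N\mathcal K\,du-\int_{\operatorname{Re}u=0}z^N\mathcal K\,du=1(N=0).$$
The second integral is at most $Ce^{-\lambda}$ in absolute value.

Let $g_0(k)=\operatorname{Re}\int_{\operatorname{Re}u=\kappa'}w^k\mathcal K\,du$, so that $|g_0(k)|\le Ce^{\lambda(\kappa'-1)}$. Since $\mathbb E\,w^{\mathrm{Bin}(N,\rho')}=z^N$, the mean of $g_0\{\mathrm{Bin}(N,\rho')\}$ is within $Ce^{-\lambda}$ of $1(N=0)$.

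Finally, set $g(k)=q^kg_0(k)$. Since $\rho'=\rho q/(1-\rho+\rho q)$,
$$\mathbb Eg\{\mathrm{Bin}(N,\rho)\}=(1-\rho+\rho q)^N\,\mathbb Eg_0\{\mathrm{Bin}(N,\rho')\}.$$
The prefactor equals one when $N=0$ and is less than one otherwise, which completes the proof. ∎
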